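# Lipschitz Continuity of the Pseudospectral Abscissa and Pseudospectral Radius: The Role of the Norm and the Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\varepsilon$-pseudospectral abscissa $\alpha_\varepsilon$ and radius $\rho_\varepsilon$ of an $n\times n$ matrix record how far perturbations of norm at most $\varepsilon>0$ can push an eigenvalue to the right or away from the origin. For complex perturbations in the spectral norm, both are locally Lipschitz [M. Gürbüzbalaban and M. L. Overton, *SIAM J. Optim.*, 22 (2012), pp. 281–285]. We ask which other norms share this property. For complex perturbations, every norm does. For real perturbations of real matrices, every norm gives local Hölder continuity with exponent $1/2$. We prove local Lipschitz continuity in the real case for all smooth norms, all orthogonally invariant norms, and all operator norms induced by a smooth or strictly convex vector norm. In contrast, when $n\ge3$, *every* polyhedral norm on the real matrices produces square-root singularities along a hypersurface. Thus, for $n\ge 3$, the real induced $p$-norm has the Lipschitz property exactly when $1<p<\infty$. Finally, for normalized unitarily or orthogonally invariant norms, we show that the best dimension-free Lipschitz constant on the matrices of spectral norm at most $\kappa\varepsilon$ grows like $\kappa/\log\kappa$ in the complex case and like $(\kappa/\log\kappa)^2$ in the real case.

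**Key words.** pseudospectral abscissa, pseudospectral radius, real pseudospectrum, Lipschitz continuity, polyhedral norm, eigenvalue perturbation

**AMS subject classifications.** Primary, 15A18, 15A60, 93D09; Secondary, 49J52, 31A05

## 1. Introduction.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\|\cdot\|_\diamond$ be any norm on $\mathbb F^{n\times n}$, with closed unit ball $\mathbb B$. We reserve $\|\cdot\|$ for the Euclidean and spectral norms and write $\Lambda(X)$ for the spectrum of $X$. For $\varepsilon>0$, the *$\varepsilon$-pseudospectrum* of $A\in\mathbb F^{n\times n}$ in this norm is

$$\Lambda_\varepsilon(A)=\{z\in\mathbb C: z\in\Lambda(A+\varepsilon E)\text{ for some }E\in\mathbb B\}.$$

The *$\varepsilon$-pseudospectral abscissa* and *radius* are

$$\alpha_\varepsilon(A)=\max\{\operatorname{Re}z:z\in\Lambda_\varepsilon(A)\},\qquad \rho_\varepsilon(A)=\max\{|z|:z\in\Lambda_\varepsilon(A)\}.$$

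These worst-case values of the spectral abscissa $\alpha$ and spectral radius $\rho$ decide the robust stability of $\dot x=Ax$ and $x_{k+1}=Ax_k$ [TE05, HP05]. The field and the norm are part of the model of uncertainty. For example, real entries known to within a common tolerance lead to the entrywise maximum norm, which is polyhedral.

Consider first $\mathbb F=\mathbb C$ and the spectral norm. Burke, Lewis, and Overton [BLO03] showed that $\alpha_\varepsilon$ is Lipschitz near a nonderogatory matrix for small $\varepsilon$. Lewis and Pang [LP08] treated both functions, at any given matrix, for all but finitely many $\varepsilon$, and Gürbüzbalaban and Overton [GO12] removed the exceptions. These proofs describe $\Lambda_\varepsilon(A)$ by the smallest singular value of $A-zI$, which ties them to that field and norm. A general theorem on semialgebraic functions [LP09, Theorem 5.3] covers real perturbations in the Frobenius norm, but only for $\varepsilon$ below a threshold depending on $A$. Real perturbations have also been studied through stability radii [QBR+95, HP05] and through algorithms that track a rightmost eigenvalue, assumed to be simple [GL13, GGMO17].

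Is the Lipschitz property due to the spectral norm, or does maximizing over any ball produce it? We show that any complex ball does. Over $\mathbb R$, the property can fail only if the ball has a corner adapted to a real Jordan block of size two. From this we deduce that it holds for smooth norms and for many nonsmooth ones, including all Schatten norms and the induced $p$-norms with $1<p<\infty$. We then show that it fails for every polyhedral norm when $n\ge3$. Finally, we prove that for invariant norms, restricting to real perturbations squares the order of the best dimension-free Lipschitz constant.

## 2. Previous results and notation.

Throughout, $f$ is either $\alpha$ or $\rho$, so that $f_\varepsilon(A)=\max_{E\in\mathbb B}f(A+\varepsilon E)$. This function is continuous in $(A,\varepsilon)$ and nondecreasing in $\varepsilon$. It satisfies $f_\varepsilon(A)=\varepsilon f_1(A/\varepsilon)$ and

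$$f_\varepsilon(B)\le f_{\varepsilon+\|A-B\|_\diamond}(A).\tag{2.1}$$

As in [LP09, section 3], we may therefore study the dependence on $\varepsilon$ in place of the dependence on $A$.

A point $\lambda\in\Lambda_\varepsilon(A)$ where $f_\varepsilon(A)$ is attained is called *extremal*. If it is an eigenvalue of $A+\varepsilon E$ with $E\in\mathbb B$, we call it an *extremal eigenvalue* of that matrix. Adding a small multiple of $I$ or of $A$ shows that $f_\varepsilon(A)>f(A)$. Hence extremal points are never eigenvalues of $A$, and $\rho_\varepsilon(A)>0$. The *normal* at $\lambda$ is $\nu=1$ if $f=\alpha$ and $\nu=\lambda/|\lambda|$ if $f=\rho$. In both cases,

$$\operatorname{Re}(\bar\nu z)\le\operatorname{Re}(\bar\nu\lambda)=f_\varepsilon(A)\quad\text{for all }z\in\Lambda_\varepsilon(A).\tag{2.2}$$

We need two known results.

**Theorem 2.1** (see [Ves68]). *If $X(\theta)$ is a holomorphic matrix function of a complex variable, then $\log\rho(X(\theta))$ is subharmonic. Hence so are $\rho(X(\theta))$ and $\alpha(X(\theta))=\log\rho(e^{X(\theta)})$.*

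The second is standard perturbation theory [Kat76, Chapter II]. If $g$ is holomorphic on a possibly disconnected neighborhood of $\Lambda(X)$, then $Z\mapsto g(Z)$ is analytic near $X$, and

$$\operatorname{tr}g(X+\Delta)=\operatorname{tr}g(X)+\operatorname{tr}(g'(X)\Delta)+O(\|\Delta\|^2).\tag{2.3}$$

A norm on a real space is *smooth* if its unit ball has only one supporting hyperplane at each boundary point, and *polyhedral* if the ball is a polytope. By an *invariant norm* we mean a unitarily ($\mathbb F=\mathbb C$) or orthogonally ($\mathbb F=\mathbb R$) invariant norm, normalized to agree with $\|\cdot\|$ on matrices of rank one. It lies between the largest singular value and the sum of the singular values. The following notion comes from the theory of tensor products.

**Definition 2.2.** *Let $\|\cdot\|_{\rm L}$ and $\|\cdot\|_{\rm R}$ be norms on $\mathbb R^n$, with duals $\|\cdot\|_{\rm L}^*$ and $\|\cdot\|_{\rm R}^*$. A norm on $\mathbb R^{n\times n}$ is a* cross norm *with these factors if, for all $a,b,u,v$ and $E$,*

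$$\|ab^T\|_\diamond=\|a\|_{\rm L}\|b\|_{\rm R}\quad\text{and}\quad u^TEv\le\|E\|_\diamond\|u\|_{\rm L}^*\|v\|_{\rm R}^*.$$

Real invariant norms are cross norms with Euclidean factors. An induced operator norm is a cross norm whose factors are the vector norm and its dual. The dual is smooth exactly when the vector norm is strictly convex.

Our last definition describes the corners that matter. It is modeled on the wedge shape that the set of stable real matrices has at a Jordan block of size two [Lev80, BO94].

**Definition 2.3.** *Let $\mathbb F=\mathbb R$. Real matrices $P,N$ form a* Jordan pair *at $E\in\mathbb B$ if $P^2=P$, $PN=NP=N\neq0$, $N^2=0$, and*

$$\operatorname{tr}\big(P(F-E)\big)\le0,\qquad\Lambda\big(N(F-E)\big)\subset(-\infty,0]\qquad\text{for all }F\in\mathbb B.$$

## 3. New results.

We begin with estimates that hold in every norm. For $\kappa\ge e$, put

$$\ell=\frac{3\kappa}{\log\kappa}.$$

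The assumption $\|\cdot\|\le\|\cdot\|_\diamond$ below costs nothing, since scaling the norm only rescales $\varepsilon$. The first lemma adapts the classical proof of Bernstein's inequality.

**Lemma 3.1.** *Suppose that $\|\cdot\|\le\|\cdot\|_\diamond$, that $\|A\|\le\kappa$ with $\kappa\ge e$, and that $E\cos\theta+F\sin\theta\in\mathbb B$ for all real $\theta$. Let $r=\rho_1(A)$. Then for real $\tau$ with $|\tau|\le1$, the matrix $Z_\tau=A+E\cosh\tau+iF\sinh\tau$ satisfies*

$$f(Z_\tau)\le f_1(A)+\ell|\tau|\qquad\text{and}\qquad\log\rho(Z_\tau)\le\log r+\frac{\log(2\kappa/r)}{\log\kappa}|\tau|.$$

*Proof.* Replacing $F$ by $-F$ if necessary, assume $\tau\ge0$. Let $C(\theta)=E\cos\theta+F\sin\theta$. For real $s$ and $t\ge0$,

$$C(s+it)=C(s)\cosh t+iC(s+\pi/2)\sinh t,$$

so $\|C(s+it)\|\le e^t$. The function $f(A+C(\theta))-f_1(A)$ is subharmonic and $2\pi$-periodic. It is at most $0$ on the real axis and at most $3\kappa$ on the line $\operatorname{Im}\theta=\log\kappa$. By the maximum principle, it is at most $\ell\operatorname{Im}\theta$ between these lines. The same argument applies to $\log\rho(A+C(\theta))$, with the boundary bounds $\log r$ and $\log2\kappa$. ∎

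**Theorem 3.2.** *Suppose that $\|\cdot\|\le\|\cdot\|_\diamond$ and $\|A\|,\|B\|\le\kappa\varepsilon$ with $\kappa\ge e$. Let $\delta=\|A-B\|_\diamond$.*

(a) *If $\mathbb F=\mathbb C$, then $|f_\varepsilon(A)-f_\varepsilon(B)|\le\ell\delta$.*

(b) *If $\mathbb F=\mathbb R$ and $\delta\le\varepsilon/2$, then $|f_\varepsilon(A)-f_\varepsilon(B)|\le\ell\sqrt{2\varepsilon\delta}$.*

*Proof.* Take $\varepsilon=1$. By subdividing the segment from $A$ to $B$, we may assume $\delta\le1/2$ in (a) as well. Let $E\in\mathbb B$. For (a), apply Lemma 3.1 with $F=iE$ and $e^\tau=1+\delta$, so that $\tau\le\delta$. For (b), apply it with $F=0$ and $\cosh\tau=1+\delta$, so that $|\tau|\le\sqrt{2\delta}$. In both cases $Z_\tau=A+(1+\delta)E$. Maximize over $E$, use (2.1), and then exchange $A$ and $B$. ∎

This settles the complex case. **From here through Theorem 3.8, $\mathbb F=\mathbb R$.** It is not enough to exclude defective extremal eigenvalues, because arbitrarily ill-conditioned eigenvalues occur near a semisimple multiple one. We detect these by rescaling.

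An *extremal sequence* is a convergent sequence $(A_j,\varepsilon_j,E_j,\lambda_j)\to(A,\varepsilon,E,\lambda)$ such that $\varepsilon>0$, $E_j\in\mathbb B$, and $\lambda_j$ is an extremal eigenvalue of $X_j=A_j+\varepsilon_jE_j$. Then $\lambda$ is an extremal eigenvalue of $X=A+\varepsilon E$, and the normals $\nu_j$ converge to $\nu$. Given $r_j\in(0,1]$, put

$$Y_j=\frac{\bar\nu_j}{r_j}(X_j-\lambda_jI),\qquad R_j=(I-Y_j)^{-1}.$$

The inverse exists by (2.2). We call the $r_j$ *scales* for the sequence if $R_j$ has a limit $R$. For instance, $r_j=1$ always qualifies.

The limit $R$ has the eigenvalue $1$. For $k\ge0$, let $\Phi_k(w)$ equal $(1-1/w)^k$ near $1$ and $0$ near the other eigenvalues of $R$. For large $j$, $P_j=\Phi_0(R_j)$ is a spectral projection of $X_j$. Define

$$P=\Phi_0(R)=\lim P_j,\qquad N=\Phi_1(R)=\lim Y_jP_j.$$

Then $P^2=P$, $PN=NP=N$, and $N$ is nilpotent. For a constant sequence with $r_j=1$, $P$ is the spectral projection of $X$ at $\lambda$, and $N\ne0$ exactly when $\lambda$ is defective.

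**Lemma 3.3.** *If $N\ne0$, then $\lambda$ is real, $(P,N)$ is a Jordan pair at $\nu E$, and $XN=NX=\lambda N$.*

The proof applies to $R$ two arguments that are familiar for a fixed matrix: the first-order stability conditions of [Lev80, BO94] and Lidskii's square-root scaling [MBO97].

*Proof.* Fix $F\in\mathbb B$, and let $D_j=\bar\nu_j(F-E_j)$ and $D=\bar\nu(F-E)$. For small $t\ge0$ and large $j$, convexity gives $X_j+tr_j(F-E_j)\in A_j+\varepsilon_j\mathbb B$. By (2.2), the eigenvalues of $Y_j+tD_j$ lie in the closed left half-plane. Hence those of

$$(I-Y_j-tD_j)^{-1}=(I-tR_jD_j)^{-1}R_j$$

lie in the disk $|w-\frac12|\le\frac12$. The same holds for the limit $R(t)=(I-tRD)^{-1}R$. Thus

$$\operatorname{Re}(1-1/w)\le0\quad\text{for every nonzero }w\in\Lambda(R(t)).\tag{3.1}$$

Let $\zeta_i=1-1/w_i$, where the $w_i$ are the eigenvalues of $R(t)$ near $1$, counted with multiplicity. Then $\zeta_i\to0$ as $t\downarrow0$. Since $R'(0)=RDR$, formula (2.3) applied to $\Phi_1,\Phi_2,\Phi_3$ gives, with errors $O(t^2)$,

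$$\sum\zeta_i=t\operatorname{tr}(PD),\qquad\sum\zeta_i^2=2t\operatorname{tr}(ND),\qquad\sum\zeta_i^3=3t\operatorname{tr}(N^2D).$$

By (3.1) and the first relation, $\operatorname{Re}\operatorname{tr}(PD)\le0$ and $\sum|\operatorname{Re}\zeta_i|=O(t)$. Therefore $\sum\zeta_i^2=-\sum(\operatorname{Im}\zeta_i)^2+o(t)$. By the second relation, $\operatorname{tr}(ND)$ is real and $\sum|\zeta_i|^2=O(t)$. Hence $\sum\zeta_i^3=o(t)$, so $\operatorname{tr}(N^2D)=0$. The matrices $F-E$ span $\mathbb R^{n\times n}$. It follows that $N^2=0$ and that $N_0=\bar\nu N$ is real.

Next we show that $\lambda$ and $P$ are real. Since $N$ is nilpotent, the eigenvalues of $X_j$ belonging to $P_j$ are within $o(r_j)$ of $\lambda_j$. Suppose that $|\operatorname{Im}\lambda_j|/r_j$ is bounded away from zero along a subsequence. Then these eigenvalues eventually lie strictly on one side of the real axis, so $\bar P_jP_j=0$. This yields the contradiction $N_0=\bar PN_0=\bar PPN_0=0$. Thus $\operatorname{Im}\lambda_j=o(r_j)$. Consequently $\lambda$ is real, $\nu=\pm1$, and $N$ is real. For large $j$ the eigenvalues belonging to $P_j$ form a set closed under conjugation, so $P$ is real too.

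To locate the spectrum of $ND$, let $\operatorname{Re}\zeta>0$. By (3.1), the matrix

$$(I-tRD)\big(I+(\zeta-1)R(t)\big)=I+(\zeta-1)R-tRD$$

is invertible. Hence $\det(I-tH(\zeta)D)\ne0$, where

$$H(\zeta)=\big(I+(\zeta-1)R\big)^{-1}R=\zeta^{-2}N+\zeta^{-1}P+O(1)\quad\text{as }\zeta\to0.$$

Put $\zeta=s\sqrt t$ and let $t\downarrow0$. The determinant converges to $\det(I-s^{-2}ND)$, locally uniformly for $\operatorname{Re}s>0$. The limit is not identically zero, so by Hurwitz's theorem it has no zeros there. This means that $\Lambda(ND)\subset(-\infty,0]$. Since $D=\nu F-\nu E$ and $\nu\mathbb B=\mathbb B$, we have a Jordan pair at $\nu E$.

Finally, $Y_jP_j$ commutes with $X_j$, and $(X_j-\lambda_jI)Y_jP_j=\nu_jr_j(Y_jP_j)^2\to0$. Hence $XN=NX=\lambda N$. ∎

**Theorem 3.4.** *Suppose that $(B,s)\mapsto f_s(B)$ is not Lipschitz near $(A,\varepsilon)$, or that some matrix in $A+\varepsilon\mathbb B$ has a defective extremal eigenvalue. Then there exist $E\in\mathbb B$, a real extremal eigenvalue $\lambda$ of $X=A+\varepsilon E$, and a Jordan pair $(P,N)$ at $\nu E$ with $XN=NX=\lambda N$.*

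*Proof.* In the defective case, apply Lemma 3.3 to a constant sequence. So assume that the Lipschitz property fails.

Let $\mu$ be an extremal eigenvalue of $B+sE$, with spectral projection $\Pi$. By (2.3), the mean of the eigenvalues of $B+(s-t)E$ near $\mu$ is $\mu-t\operatorname{tr}(\Pi E)/\operatorname{rank}\Pi+O(t^2)$. Hence

$$\limsup_{t\downarrow0}\frac{f_s(B)-f_{s-t}(B)}t\le|\operatorname{tr}(\Pi E)|.$$

If these projections were bounded for $(B,s)$ near $(A,\varepsilon)$, the continuous nondecreasing functions $s\mapsto f_s(B)$ would be uniformly Lipschitz there. With (2.1), this would contradict our assumption. So there is an extremal sequence with $(A_j,\varepsilon_j)\to(A,\varepsilon)$ whose spectral projections $\Pi_j$ at $\lambda_j$ satisfy $\|\Pi_j\|\to\infty$.

Among all its subsequences and all their scales, choose one for which $\operatorname{rank}P$ is least. If $N\ne0$, Lemma 3.3 finishes the proof. Otherwise $s_j=\|Y_jP_j\|\to0$. We have $s_j>0$ for large $j$, because $s_j=0$ implies $\Pi_j=P_j$, and the $P_j$ are bounded. Passing to a subsequence, let $Y_jP_j/s_j\to M$. Then $\|M\|=1$, $M=PMP$, and $\Lambda(M)$ lies in the closed left half-plane.

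Replacing $r_j$ by $r_js_j$ replaces $R_j$ by $\tilde R_j=(I-Y_j/s_j)^{-1}$. We have $\tilde R_jP_j\to(I-M)^{-1}P$. Moreover,

$$\tilde R_j(I-P_j)=s_jR_j\big(I-(1-s_j)R_j(I-P_j)\big)^{-1}(I-P_j)\to0,$$

because $1\notin\Lambda(R(I-P))$. Thus the $r_js_j$ are scales, with limit $\tilde R=(I-M)^{-1}P$. The corresponding projection $\tilde P$ satisfies $\tilde P=P\tilde PP$, so minimality forces $\tilde P=P$. Then $\tilde N=M\ne0$, and Lemma 3.3 applies to the new scales. ∎

In particular, $f_\varepsilon$ is locally Lipschitz whenever $\mathbb B$ has no Jordan pair. We now obtain our main positive result.

**Theorem 3.5.** *Suppose that the norm on $\mathbb R^{n\times n}$ is smooth, or is a cross norm with at least one smooth factor. Then $\alpha_\varepsilon(A)$ and $\rho_\varepsilon(A)$ are locally Lipschitz in $(A,\varepsilon)\in\mathbb R^{n\times n}\times(0,\infty)$, and every extremal eigenvalue is semisimple.*

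*Proof.* If not, take $A,\varepsilon,E,X,\lambda,P,N$ from Theorem 3.4. Changing the signs of $A,E,\lambda$ if necessary, we may assume $\nu=1$.

The nonzero functionals $F\mapsto\operatorname{tr}(PF)$ and $F\mapsto\operatorname{tr}(NF)$ are both maximized over $\mathbb B$ at $E$. For a smooth norm they must be proportional. This is impossible, since $\operatorname{tr}P>0=\operatorname{tr}N$.

Now consider a cross norm. We will replace $E$ by a matrix of rank one. Choose $v=Nw$ with $\|v\|_{\rm R}^*=1$. We claim that

$$u^TEv=1\quad\text{for some }u\in\operatorname{range}N^T\text{ with }\|u\|_{\rm L}^*=1.\tag{3.2}$$

Otherwise the functional $u\mapsto u^TEv$ has norm less than $1$ on $\operatorname{range}N^T$. The Hahn–Banach theorem then gives $a_0$ with $\|a_0\|_{\rm L}<1$ and $Na_0=NEv$. Choose $b_0$ with $\|b_0\|_{\rm R}=b_0^Tv=1$. For small $t>0$, the matrix $F=(a_0+tw)b_0^T$ lies in $\mathbb B$, and $N(F-E)v=tv$. This contradicts Definition 2.3 and proves (3.2).

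The vectors $v$ and $u$ are right and left eigenvectors of $X$ for $\lambda$, and $u^Tv=0$ because $N^2=0$. Put $a=Ev$ and $b=E^Tu$. By (3.2) and Definition 2.2,

$$\|a\|_{\rm L}=\|b\|_{\rm R}=u^Ta=b^Tv=1.$$

Thus $E'=ab^T$ lies in $\mathbb B$, with $E'v=Ev$ and $u^TE'=u^TE$. So $v$ and $u$ are also eigenvectors of $X'=A+\varepsilon E'$ for $\lambda$. Since $A-\lambda I$ is invertible and $E'$ has rank one, $\lambda$ has geometric multiplicity one for $X'$. As $u^Tv=0$, it is defective.

By Lemma 3.3, the spectral projection $P'$ of $X'$ at $\lambda$ is the first member of a Jordan pair at $E'$. Testing with matrices of rank one gives

$$\tilde b^TP'\tilde a\le b^TP'a\quad\text{whenever }\|\tilde a\|_{\rm L}\le1\text{ and }\|\tilde b\|_{\rm R}\le1.$$

Hence $b^TP'$ and $u^T$ are both maximized at $a$ over the unit ball of $\|\cdot\|_{\rm L}$. If that norm is smooth, then $b^TP'=\gamma u^T$ for some scalar $\gamma$, and

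$$1=b^Tv=b^TP'v=\gamma u^Tv=0.$$

If instead $\|\cdot\|_{\rm R}$ is smooth, then similarly $P'a=\gamma v$, and $1=u^Ta=u^TP'a=0$. ∎

A Jordan pair might seem to require a specially placed corner. However, when $n\ge3$, an oblique projection $P$ can be almost parallel to $N$. As a result, no polytope avoids such corners.

**Theorem 3.6.** *Let $n\ge3$ and $\varepsilon>0$, and let the norm on $\mathbb R^{n\times n}$ be polyhedral. There are a real matrix $\Delta_*$ and a nonempty real-analytic submanifold $\mathcal H\subset\mathbb R^{n\times n}$ of codimension one with the following property. For each $A\in\mathcal H$ there is $c>0$ such that, for both $f=\alpha$ and $f=\rho$,*

$$f_\varepsilon(A+t\Delta_*)\ge f_\varepsilon(A)+c\sqrt t\quad\text{for all small }t>0.$$

*Proof.* Consider the finitely many differences $\Delta$ of vertices of $\mathbb B$ that are not multiples of $I$. Choose a unit vector $v$ that is an eigenvector of none of them. Then choose a unit vector $u\perp v$ with $u^T\Delta v\ne0$ for all of them. Among the vertices $F$ maximizing $u^TFv$, let $E$ have the largest trace. For every other vertex $F$, either $u^T(F-E)v<0$ or $F-E$ is a negative multiple of $I$. Let $\mathcal D$ be the set of differences $F-E$ of the first kind. Every $F\in\mathbb B$ can then be written as

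$$F=E+\Delta-sI,\qquad\Delta\in\operatorname{conv}(\mathcal D\cup\{0\}),\quad0\le s\le s_0,\tag{3.3}$$

for a constant $s_0$.

Take a unit vector $w$ orthogonal to $u$ and $v$, and put

$$N=vu^T,\qquad P=v(v+mw+m^2u)^T+(u-mw)u^T.$$

The pairs $(v,\ u-mw)$ and $(v+mw+m^2u,\ u)$ are biorthogonal. Hence $P$ is a projection of rank two, and $PN=NP=N$. Since $P=m^2N+O(m)$, we can fix $m$ so large that

$$\operatorname{tr}(N\Delta)<0\quad\text{and}\quad\operatorname{tr}((P-N)\Delta)<0\qquad\text{for all }\Delta\in\mathcal D.\tag{3.4}$$

The matrix $X_0=P+N$ has the double eigenvalue $1$, and its other eigenvalues are $0$. On a small ball $\mathcal O$ centered at $X_0$, two eigenvalues $\mu_1,\mu_2$ stay within $1/4$ of $1$, and the others stay within $1/4$ of $0$. The functions

$$d=(\mu_1-\mu_2)^2,\qquad q=\mu_1\mu_2$$

are real and analytic on $\mathcal O$. By (2.3), their derivatives at $X_0$ in a direction $\Delta$ are $4\operatorname{tr}(N\Delta)$ and $\operatorname{tr}((P-N)\Delta)$. Using (3.4), shrink $\mathcal O$ so that both functions have negative derivatives throughout $\mathcal O$ in every direction of $\mathcal D$. We may also assume that $d$ has derivative at least $1$ in the direction $\Delta_*=uv^T$.

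Let $\mathcal O'$ be the concentric open ball of half the radius. Fix $\gamma>4s_0$ so large that $\mathcal O'+\Delta/\gamma\subset\mathcal O$ for all $\Delta$ in (3.3), and define

$$\mathcal H=\{\varepsilon(\gamma X-E):X\in\mathcal O',\ d(X)=0\}.$$

This is a nonempty submanifold of codimension one.

Let $A=\varepsilon(\gamma X-E)\in\mathcal H$, and let $\mu\ge3/4$ be the double eigenvalue of $X$ near $1$. For $F$ as in (3.3), we have $d(X+\Delta/\gamma)\le0$ and $q(X+\Delta/\gamma)\le\mu^2$. So the two eigenvalues of $X+\Delta/\gamma$ near $1$ are conjugate and have modulus at most $\mu$. Subtracting $(s/\gamma)I$ does not increase their moduli, and it leaves the other moduli at most $1/2$. Hence $\rho(A+\varepsilon F)\le\varepsilon\gamma\mu$. Since $\varepsilon\gamma\mu$ is an eigenvalue of $A+\varepsilon E$, we conclude that

$$\alpha_\varepsilon(A)=\rho_\varepsilon(A)=\varepsilon\gamma\mu.$$

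On the other hand, $d(X+t\Delta_*)\ge t$ for small $t>0$. So $X+t\Delta_*$ has a real eigenvalue of at least $\mu+\sqrt t/2-O(t)$. Multiplying by $\varepsilon\gamma$ proves the result. ∎

Thus, when $n\ge3$, the exponent in Theorem 3.2(b) is exact for every polyhedral norm. Combining Theorems 3.5 and 3.6 settles the standard families.

**Corollary 3.7.** *Let $\mathbb F=\mathbb R$, $n\ge3$, $\varepsilon>0$, and $1\le p\le\infty$. For the induced $p$-norm, and for the entrywise $p$-norm, each of $\alpha_\varepsilon$ and $\rho_\varepsilon$ is locally Lipschitz on $\mathbb R^{n\times n}$ if and only if $1<p<\infty$. For the Schatten $p$-norm, both are locally Lipschitz for every $p$.*

The restriction $n\ge3$ is needed. When $n=2$, a Jordan pair must have $P=I$. In the unit ball of the induced $1$-norm, only $E=I$ maximizes the trace. A Jordan pair would then give $\operatorname{tr}(NF)\le\operatorname{tr}N=0$ for all $F\in\mathbb B$, which is impossible. So this polyhedral norm has the Lipschitz property. We do not have a condition on a general real norm that is both necessary and sufficient.

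The proof of Theorem 3.5 gives no constant. For invariant norms, we can find one that does not depend on $n$.

**Theorem 3.8.** *For every invariant norm on $\mathbb R^{n\times n}$, every $\kappa\ge e$, and all real $A,B$ with $\|A\|,\|B\|\le\kappa\varepsilon$,*

$$|f_\varepsilon(A)-f_\varepsilon(B)|\le(1+8\ell^2)\|A-B\|_\diamond.$$

The reduction to rank two and the gradient $G$ used below are known from [QBR+95, GL13].

*Proof.* By Theorem 3.5, $\varphi(s)=f_s(A)$ is locally Lipschitz. By (2.1) and scaling, it suffices to show that $\varphi'(1)\le1+8\ell^2$ whenever $\|A\|\le\kappa$ and this derivative exists.

Let $\lambda$ be an extremal point of $\Lambda_1(A)$. Among the $E\in\mathbb B$ for which $X=A+E$ has the eigenvalue $\lambda$, choose one of least Frobenius norm. Take eigenvectors $Xx=\lambda x$ and $y^TX=\lambda y^T$. Multiplying $E$ by an orthogonal projection keeps it in $\mathbb B$. By minimality, therefore, $E=Q_yEQ_x$, where $Q_x$ is the orthogonal projection onto $\operatorname{span}(\operatorname{Re}x,\operatorname{Im}x)$ and $Q_y$ is defined likewise.

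The eigenvalue $\lambda$ is simple. Indeed, $E$ is injective on its eigenspace, because $\lambda\notin\Lambda(A)$. If that space had dimension at least two, $E$ would have rank two and would map some eigenvector to a real unit vector $w$. Then $ww^TE$ would contradict minimality. So the eigenspace is a line, and $\lambda$ is semisimple by Theorem 3.5.

Normalize $y^Tx=\bar\nu$ and put $G=\operatorname{Re}(yx^T)$. By (2.2) and (2.3), $E$ maximizes $\operatorname{tr}(G^TF)$ over $F\in\mathbb B$. Comparing $\varphi(s)$ with the eigenvalue of $A+sE$ near $\lambda$ gives

$$\varphi'(1)=\operatorname{tr}(G^TE).$$

*Case 1: $\lambda$ is not real.* Then $G$ has rank two. Write its thin singular value decomposition as $G=UDV^T$, where $D=\operatorname{diag}(g_1,g_2)$ and $g_1\ge g_2>0$. We have $\varphi'(1)\le2g_1$, and $E=UMV^T$ for a real $2\times2$ matrix $M$.

Comparing $M$ with $QM$ and $MQ$ for orthogonal $Q$ shows that $MD$ and $DM$ are symmetric positive semidefinite. Hence $M=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_i\ge0$, after a common rotation of $U$ and $V$ if $g_1=g_2$. Since $\|E\|_\diamond=1$, we have $\sigma=(\sigma_1+\sigma_2)/2\ge1/2$. Put

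$$F=\sigma U\begin{pmatrix}0&1\\-1&0\end{pmatrix}V^T.$$

The two leading singular values of $E\cos\theta+F\sin\theta$ are $\sigma\pm\frac12(\sigma_1-\sigma_2)\cos\theta$. They form a convex combination of $(\sigma_1,\sigma_2)$ and $(\sigma_2,\sigma_1)$, so this matrix lies in $\mathbb B$ for all real $\theta$.

Write $U^Tyx^TV=D+i\begin{pmatrix}a&b\\c&d\end{pmatrix}$ with $a,b,c,d$ real. This matrix is singular, so $g_1d+g_2a=0$ and $-bc=g_1g_2-ad\ge g_1g_2$. Since $y^TFx=i\sigma(b-c)$, it follows that

$$|\operatorname{Im}(y^TFx)|\ge\sqrt{g_1g_2}.$$

The matrix $Z_\tau$ of Lemma 3.1 has an eigenvalue $\lambda(\tau)$ with $\operatorname{Re}(\bar\nu\lambda(\tau))=f_1(A)-\tau\operatorname{Im}(y^TFx)+O(\tau^2)$. Letting $\tau\to0$ from both sides in that lemma gives

$$g_1g_2\le\ell^2\quad(f=\alpha),\qquad g_1g_2\le\frac{r^2\log^2(2\kappa/r)}{\log^2\kappa}\quad(f=\rho,\ r=|\lambda|).$$

Now $\bar y^Tx=0$, so $G^Tx=\bar\nu x/2$. If $f=\alpha$, then $G^T$ acts as $I/2$ on $\operatorname{range}V$. Hence $g_2\ge1/2$ and $g_1\le2\ell^2$. If $f=\rho$, then $G^T$ acts there as $r/2$ times the inverse of the restriction of $X$. Hence $g_2\ge r/(4\kappa)$. Because $s\log^2s<1$ for $0<s\le1$, this gives $g_1\le8\kappa^2/\log^2\kappa<\ell^2$. In both cases, $\varphi'(1)\le4\ell^2$.

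*Case 2: $\lambda$ is real.* After a change of sign we may assume $\nu=1$, so that $\lambda=\alpha_1(A)$. Taking $x,y$ real, we get $E=uv^T$, where $u=y/\|y\|$ and $v=x/\|x\|$. With $\eta=u^Tv>0$,

$$\varphi'(1)=1/\eta,\qquad(\lambda I-A)v=u,\qquad u^T(\lambda I-A)=v^T.$$

Put $z=((\lambda+\frac12)I-A)^{-1}u$ and $g=v^Tz$. Multiplying $((\lambda+\frac12)I-A)z=u$ by $u^T$ gives $u^Tz=2(1-g)$.

If $g>0$, then $\lambda+\frac12$ is an eigenvalue of $A+g^{-1}E$. Hence $g^{-1}=\cosh\tau$ for some $\tau>0$. Lemma 3.1, with $F=0$ and $f=\alpha$, forces $\tau\ge1/(2\ell)$. Thus, whatever the sign of $g$,

$$1-g\ge\frac1{1+8\ell^2}.\tag{3.5}$$

If $z$ is parallel to $v$, then so is $u$, and $\eta=1$. Otherwise, set

$$d=\frac{z-v}{\|z-v\|},\qquad w=\frac{v-(v^Td)d}{1-(v^Td)^2},\qquad E'=\big(u-(u^Td)d\big)w^T.$$

We have $w^Tv=w^Tz=1$ and $w^Td=0$. So $v$ and $z$ are eigenvectors of $A+uw^T$, for $\lambda$ and $\lambda+\frac12$. Their span is also invariant under $A+E'$, which has the same trace $2\lambda+\frac12$ on it. Therefore $\alpha(A+E')>\lambda$, and $E'\notin\mathbb B$. Since $E'$ has rank one, this says that

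$$1<\|E'\|^2=\frac{1-(u^Td)^2}{1-(v^Td)^2}.$$

Hence $|u^T(z-v)|<|v^T(z-v)|$, that is, $|2(1-g)-\eta|<1-g$. So $\eta>1-g$, and (3.5) completes the proof. ∎

The constants $\ell$ and $\ell^2$ parallel the factors $k$ and $k^2$ in the inequalities of Bernstein and Markov for polynomials of degree $k$ on a disk and an interval. Neither order can be improved.

**Proposition 3.9.** *There is an absolute constant $c>0$ with the following property. For either field and every sufficiently large $\kappa$, there are $n=O(\log\kappa)$ and distinct $A,B\in\mathbb F^{n\times n}$ with $\|A\|,\|B\|\le\kappa$ such that, for every invariant norm and both choices of $f$,*

$$\frac{f_1(B)-f_1(A)}{\|B-A\|_\diamond}\ge\begin{cases}c\,\ell&\text{if }\mathbb F=\mathbb C,\\c\,\ell^2&\text{if }\mathbb F=\mathbb R.\end{cases}$$

*Proof.* Let $S$ denote a lower shift matrix. For $\mathbb F=\mathbb C$, take $A=aS$ with $a=2^{n+1}$, and $B=A+3e_1e_n^T$. The Neumann series gives $\|(zI-A)^{-1}\|<1$ for $|z|\ge a/2$, so $f_1(A)\le a/2$. The matrix $B+e_1e_n^T$ has the eigenvalue $2^{1/n}a/2$. The quotient is therefore at least $a\log2/(6n)$. Choose the largest $n$ with $a\le\kappa$.

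For $\mathbb F=\mathbb R$, we build a double integrator with feedback whose phase lead is spread over many frequencies. Let $K$ be a large power of two, to be fixed below, and let $k$ be an integer that is large compared with $K$. Constants in $O(\cdot)$ are independent of $K$ and $k$. Put

$$h=Kk,\qquad s=Kh,\qquad d_j=2^js\quad(1\le j\le k),\qquad L=d_k,\qquad\Omega=hL.$$

Let $a_j=1/k$ for $j<k$, let $a_k=1+1/k$, and let $w_j=h\sqrt{a_jd_j}$. Define $m\le2k$ by $2^{m-1}=L/h$, and let $T=\Omega(2S-I)$ have order $m$. Set

$$A_0=\begin{pmatrix}T&0&0\\we_m^T&-\operatorname{diag}(d_j)&0\\-3h^2e_1e_m^T&e_1w^T&T\end{pmatrix},\qquad b=\Omega\begin{pmatrix}e_1\\0\\0\end{pmatrix},\qquad g=\Omega\begin{pmatrix}0\\0\\e_m\end{pmatrix},$$

$$A_1=\begin{pmatrix}0&g^T&0\\0&A_0&b\\1&0&0\end{pmatrix},\qquad A=A_1+\Omega I.$$

Then $n=2m+k+2$ and $\|A\|=O(\Omega)$. We first show that $\rho_1(A)\le\Omega+O(K)$.

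Suppose that $|z+\Omega|\ge\Omega$. Then $\omega=\Omega/(z+\Omega)$ has modulus at most $1$, and $|z+d_j|\ge d_j$. Consequently,

$$\psi(z)=3-\sum_j\frac{a_jd_j}{z+d_j}\quad\text{satisfies}\quad|\psi(z)-3|\le2.$$

Moreover,

$$\|(zI-T)^{-1}\|\le\frac2{h^2},\qquad e_m^T(zI-T)^{-1}e_1=\frac{\omega^m}{h^2},\qquad\sum_j\frac{w_j^2}{|z+d_j|^2}\le h^2\Big(\frac1{ks}+\frac1L\Big)\le2.$$

Block forward substitution shows that the central block of $H=(zI-A_0)^{-1}$ is $O(1/h)$ and that all its other blocks are $O(1/h^2)$. It also gives

$$\|Hb\|+\|g^TH\|=O(L/h),\qquad g^THb=-L^2\omega^{2m}\psi(z).\tag{3.6}$$

Suppose in addition that $z\ne0$ is an eigenvalue of $A_1+E$, where $E$ is real and $\|E\|\le1$. By conjugation, assume $\operatorname{Im}z\ge0$. Let $t=1+E_{n1}\in[0,2]$. Apart from the entry $E_{n1}$, the first column and the last row of $E$ each have norm at most $\sqrt{1-E_{n1}^2}\le\sqrt{2t}$. The perturbation of $A_0$ changes $H$ into $H+HWH$ with $\|W\|=O(1)$. Eliminating that block from $zI-A_1-E$ and using (3.6), we find that the $2\times2$ Schur complement is singular, which reads

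$$(z-\xi_1)(z-\xi_2)=\big(g^THb+O(L^2/h^2)\big)\big(t+O(t/h)\big),\qquad\xi_1,\xi_2=O(L\sqrt t/h).$$

Hence $|z|=O(L\sqrt t)$. In particular, $t>0$, $|z|=O(L)$, and $\omega^{2m}=1+O(|z|/(KL))$. It follows that

$$z^2=-tL^2\big(\psi(z)+O(\beta/K)\big),\qquad\text{where }\beta=\frac1k+\frac{|z|}L=O(1).\tag{3.7}$$

The inequality $|z+\Omega|\ge\Omega$ gives $0\le\arg z\le\pi/2+O(1/h)$. Also,

$$\operatorname{Im}\psi(z)=\operatorname{Im}z\sum_j\frac{a_jd_j}{|z+d_j|^2}\ge0,\tag{3.8}$$

so $\frac15\operatorname{Im}\psi\le\arg\psi<\pi/2$. For large $K$, taking arguments in (3.7) gives $2\arg z=\pi+\arg\psi+O(\beta/K)$. Since $1/h\le\beta/K$, we obtain

$$\arg z=\pi/2+O(\beta/K),\qquad\operatorname{Im}\psi(z)=O(\beta/K).\tag{3.9}$$

In particular, $\operatorname{Im}z\ge|z|/2$.

If $|z|>s$, then some $d_j$ is within an absolute factor of $|z|$. Its term in (3.8) is at least a constant times $1/k$, while the term $j=k$ is at least a constant times $|z|/L$. So $\operatorname{Im}\psi(z)$ is at least a constant times $\beta$, which contradicts (3.9) if $K$ is large enough. Thus $|z|\le s$. Then $\beta\le2/k$, and (3.9) gives $\operatorname{Re}z=O(s/h)=O(K)$. Therefore

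$$|z+\Omega|\le\Omega+\operatorname{Re}z+\frac{|z|^2}{2\Omega}=\Omega+O(K).$$

Fix such a $K$. We have shown that $f_1(A)\le\Omega+C$ for an absolute constant $C>0$.

Finally, take $z=2C$ and $\delta=z^2/(L^2\omega^{2m}\psi(z))$. For large $k$, we have $0<\delta\le8C^2/L^2$. Put $B=A-\delta e_ne_1^T$. By (3.6) and the same Schur complement, $B-e_ne_1^T$ has the eigenvalue $\Omega+2C$. The quotient in the statement is thus at least $C/\delta\ge L^2/(8C)$.

Both $\|A\|$ and $\|B\|$ are bounded by a constant times $\Omega=K^3k^22^k$. Choose the largest $k$ for which this bound is at most $\kappa$. Then $k$ has order $\log\kappa$, and $L=\Omega/(Kk)$ has order $\kappa/\log\kappa$. ∎
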